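# Greedy Neighbor Selection on Densely Sampled Noisy Subspaces: More Data, Fewer Correct Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Coherence-based guarantees for sparse subspace clustering with matching pursuit (MP) or orthogonal matching pursuit (OMP) favor densely sampled, well-separated clusters. We determine what the two algorithms do on such clusters when the noise is uniform in a ball of radius $\varepsilon$. For sample sizes polynomial in $1/\varepsilon$, we find the exact iteration of the first false neighbor, which comes earlier as the sample grows. In the large-sample limit, if the desired subspace is orthogonal to all the others, both algorithms typically select one correct neighbor and then only false ones, however small $\varepsilon$ is. For MP we find the sharp sample-size exponent of this behavior. For two non-orthogonal subspaces at minimal angle $\theta$, MP alternates between the clusters for an explicit number of iterations and then stays in one of them. The probability that this is the correct cluster oscillates in $\log\varepsilon$: asymptotically, replacing $\varepsilon$ by $\varepsilon\cos\theta$ exchanges the probabilities of success and failure.

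## 1 INTRODUCTION

Sparse subspace clustering (SSC) [1] builds a similarity graph by writing each data point as a sparse combination of the others. Greedy implementations use OMP [2, 3] or MP [4]. Their usual performance criterion is the subspace detection property (SDP) [5], which requires all selected neighbors to come from the correct cluster.

Without noise, SDP for OMP holds when the in-radius of a cluster exceeds a suitable coherence [2, 3, 6], so dense sampling helps. Gaussian noise is treated in [4, 7]. The guarantees of [4] cover roughly $d/\log N$ iterations for $N$ points in a subspace of dimension $d$, and so do not describe large $N$ at fixed $d$. For bounded noise, Wu et al. [8] introduced the *angle of deviation* (AoD) of the residual from the desired subspace and proved SDP when it stays small enough. With noise uniform in a ball, they measured the AoD and the probability of a correct selection in each iteration. They argued that MP is preferable for well-separated subspaces, and OMP for close ones.

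In this paper we ask what becomes of these two quantities when the sample grows, so that the in-radius approaches its ideal value of one. We are not aware of an earlier analysis of this regime. Its key feature is a selection effect. Extremal noise vectors enter [8, Lemma 3.1] as a worst case, but in a large sample the greedy rule actively finds them. The resulting dynamics can be solved, and they describe the selections after the first error as well as the time of that error. In particular, orthogonal subspaces, the best case for the existing conditions, eventually give selections worse than random guessing.

Section 2 fixes the model. Section 3 states and discusses the results, and Section 4 proves them. Section 5 concludes.

## 2 SIGNAL MODEL

Let $\mathcal S_1,\dots,\mathcal S_L\subset\mathbb R^n$ be fixed subspaces of dimension $d\ge3$, with $L\ge2$. We use the synthetic model of [8, Section 5.1].

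**Assumption 2.1.** *Each cluster $\mathcal Y_l$ has $N$ points. Each point is the sum of a signal uniform on the unit sphere of $\mathcal S_l$ and a noise vector uniform in the ball of radius $\varepsilon\le1/4$ in $\mathbb R^n$. All these vectors are independent.* □

We follow one point $y=x+e\in\mathcal Y_1$, which is removed from the candidates, and set $r_0=y$. Iteration $m$ forms $v_m=r_{m-1}/\|r_{m-1}\|$ and selects a candidate $g$ maximizing $|v_m^Tg|$, with ties broken by index. We call the selected point $g_m=x_m+e_m$, with its sign chosen so that $v_m^Tg_m\ge0$. Its cluster label is $\ell_m$. The neighbor is *correct* if $\ell_m=1$ and *false* otherwise.

MP obtains $r_m$ by projecting $r_{m-1}$ onto $g_m^\perp$, and OMP by projecting it onto $\{g_1,\dots,g_m\}^\perp$. A run stops when $\|r_m\|\le\tau$ or $m=m_{\max}$. Unless stated otherwise, $\tau=0$ and $m_{\max}$ exceeds the iterations considered.

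TABLE I: NOTATION

| Symbol | Meaning |
|---|---|
| $P_l,\ Q_l$ | orthogonal projections onto $\mathcal S_l$ and $\mathcal S_l^\perp$ |
| $W,\ P_W$ | $(\mathcal S_1+\dots+\mathcal S_L)^\perp$ and the projection onto it |
| $w$ | $\lVert P_We\rVert$ |
| $\theta$ | minimal angle between $\mathcal S_1$ and another subspace, assumed positive |
| $u_m$ | a unit vector of $\mathcal S_{\ell_m}$ with $P_{\ell_m}v_m=\lVert P_{\ell_m}v_m\rVert u_m$ |
| $\phi_m$ | the AoD, given by $\tan\phi_m=\lVert Q_1r_m\rVert/\lVert P_1r_m\rVert$ |
| $p_m$ | $\Pr(\ell_m=1)$ |

**Definition 2.2.** *The data are $\delta$-dense if, for every unit vector $v$ and every $l$,*

$$\max_{g\in\mathcal Y_l\setminus\{y\}}|v^Tg|\ \ge\ \|P_lv\|+\varepsilon-\delta.\tag{1}$$

The left side never exceeds $\|P_lv\|+\varepsilon$. For fixed $\varepsilon,\delta>0$, the data are $\delta$-dense with probability tending to one as $N\to\infty$ (Lemma 4.1).

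## 3 MAIN RESULTS

The condition in [8, Theorem 3.2] for a correct neighbor in iteration $m+1$ is

$$\cos(\max\{\theta-\phi_m,0\})+2\varepsilon<\max_{x'}|\cos\angle(r_m,x')|,\tag{2}$$

where $x'$ ranges over the other signals of the first cluster. To follow the residuals appearing in (2), we use the following description of the selected points.

**Lemma 3.1.** *Let the data be $\delta$-dense, and put $c=\|P_{\ell_m}v_m\|$ and $\eta=\sqrt{2\varepsilon\delta}$. For both MP and OMP,*

$$c\ge\max_l\|P_lv_m\|-\delta,\qquad c\|x_m-u_m\|^2\le2\delta,\qquad\|e_m-\varepsilon v_m\|\le\eta,\tag{3}$$

$$\|P_{\ell_m}r_m\|\ \ge\ \varepsilon\frac{\|r_m\|^2}{\|r_{m-1}\|}-\eta\|r_m\|.\tag{4}$$

□

For $s>0$, we parametrize polynomial sample sizes by

$$N=\lceil\varepsilon^{-\kappa(s)}\rceil,\qquad\kappa(s)=(d-1)s+(n+1)\max\{s-\tfrac12,0\}.\tag{5}$$

Every positive exponent arises from exactly one $s$.

**Theorem 3.2 (first false neighbor).** *Assume (5), with $1/s$ not an integer. Let*

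$$J=\lceil1/s\rceil\ \text{ for MP},\qquad J=\min\{\lceil1/s\rceil,d\}\ \text{ for OMP}.$$

*With probability tending to one as $\varepsilon\to0$, the first $J$ iterations select distinct correct neighbors, and iteration $J+1$ selects a false one. In probability, $\tan\phi_j=\varepsilon^{1-js+o(1)}$ for $1\le j<J$, and $\phi_J\to\pi/2$.* □

The next results describe what follows the first error.

**Theorem 3.3 (no return).** *Let $\theta=\pi/2$ and $\tau>0$. Suppose that*

$$\max_{l\ge2}\|P_le\|>2\varepsilon^3,\qquad\text{and, for MP only,}\qquad w^2>2\varepsilon^3.\tag{6}$$

*There is $\delta>0$ such that, for all $\delta$-dense data and every $m_{\max}$, the first neighbor is correct and every later neighbor is false. If the run ends with residual norm at most $\tau$, the coefficient magnitude $T$ of the correct neighbor and the sum $F$ of those of the false neighbors satisfy*

$$F\ge\Big(\frac{w-\tau}{\varepsilon}-6\varepsilon\Big)T.\tag{7}$$

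*In particular, as $N\to\infty$, the probability of any correct selection after the first has upper limit $O(\varepsilon^{2d})$ for OMP and $O(\varepsilon^{2d}+\varepsilon^{(\dim W)/2})$ for MP.* □

**Theorem 3.4 (sample size for no return).** *Consider MP with $\theta=\pi/2$ and $W\ne\{0\}$. Assume (5) and let $\varepsilon\to0$.*

*(a) If $s>2$, then $p_m\to0$ for every fixed $m\ge2$.*

*(b) If $1<s<2$ and $L=2$, then $p_2\to0$ but $p_3\to1$.* □

Now let $L=2$, $\mu=\cos\theta\in(0,1)$ and $W\ne\{0\}$. By the principal angle decomposition [9], $\mathcal S_1+\mathcal S_2$ is an orthogonal sum of $d$ planes, each meeting the two subspaces in a pair of lines. The smallest angle of such a pair is $\theta$. Let $V$ be the intersection of $\mathcal S_1^\perp$ with the sum of the planes of angle $\theta$, and put

$$A=\sin\theta\,\frac{\|P_Ve\|}{\|P_We\|},\qquad X=\frac{\ln(A/(2\varepsilon))}{\ln(1/\mu)},\qquad K=\lfloor X\rfloor+2,\qquad\Psi(\varepsilon)=\Pr(K\text{ is odd}).$$

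The law of $A$ does not depend on $\varepsilon$.

**Theorem 3.5 (parity law).** *In this setting, consider any finite number $M=M(\varepsilon)$ of MP iterations. Let $N\to\infty$ and then $\varepsilon\to0$. With probability tending to one, the labels alternate $1,2,1,2,\dots$ through iteration $K$ and all equal $\ell_K$ thereafter. Hence, if $m=m(\varepsilon)\ge2\ln(1/\varepsilon)/\ln(1/\mu)$,*

$$\lim_{\varepsilon\to0}\ \limsup_{N\to\infty}|p_m-\Psi(\varepsilon)|=0.\tag{8}$$

*Moreover, $\Psi(\mu\varepsilon)=1-\Psi(\varepsilon)$, and $\Psi$ has no limit as $\varepsilon\to0$.* □

We now discuss these results.

1. **More data bring earlier errors.** For $m\ge2$, MP stops making $m+1$ correct selections in a row at $N\approx\varepsilon^{-(d-1)/m}$. The second neighbor of either algorithm turns false at $N\approx\varepsilon^{-d-(n-1)/2}$. None of these exponents depends on $\theta$. The no-return threshold of Theorem 3.4 is $N\approx\varepsilon^{-2d-(3n-1)/2}$.

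2. **MP versus OMP.** Theorem 3.2 gives a rigorous counterpart of Observation 3-1 in [8]. MP errs no earlier than OMP, and strictly later exactly when $s<1/d$. That OMP must err after about $d$ iterations was already explained informally in [4].

3. **Mechanism.** The noise of the selected point is aligned with the residual. The update therefore overshoots the selected subspace, by a relative amount of about $\varepsilon$ times the sine of the angle between that subspace and the old residual. This amount is $O(\varepsilon^2)$ in the first iteration and of order $\varepsilon$ afterwards. Under orthogonality, the correct cluster cannot catch up. For any $\theta>0$, (9) below gives $\cos\phi_1\le\varepsilon^2/(1-\varepsilon)$ in the dense limit whenever $\ell_1=1$, so (2) fails already at $m=1$.

4. **Stopping.** In the dense limit, $\tau\ge\varepsilon$ avoids the errors of Theorem 3.3, but leaves each point with a single neighbor. If instead $\tau\ll\varepsilon\ll1$, the subspaces span a small fraction of the dimensions, and the run reaches the threshold, then typically $w\approx\varepsilon$. By (7), about half of the weight or more then lies on false neighbors.

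5. **Normalization.** As in [8], the noisy points are not normalized. Normalization does not repair the second selection. For mutually orthogonal subspaces, the Appendix shows that it still gives $\lim_{\varepsilon\to0}\lim_{N\to\infty}p_2<1/L$.

6. **Scope.** The threshold in Theorem 3.4 is exponential in $n$, far beyond the sample sizes tested in [8], so there is no conflict with those experiments. Our results concern neighbor selection and make no claim about the subsequent spectral clustering.

## 4 MATHEMATICAL PROOFS

Implied constants may depend on the subspaces, on $s$, and on an iteration number when that number is fixed.

### 4.1 Proof of Lemma 3.1 and Preliminaries

The three numbers

$$\max_l\|P_lv_m\|-c,\qquad c-v_m^Tx_m,\qquad\varepsilon-v_m^Te_m$$

are nonnegative, and by (1) their sum is at most $\delta$. The second equals $c\|x_m-u_m\|^2/2$. Also $\|e_m-\varepsilon v_m\|^2\le2\varepsilon(\varepsilon-v_m^Te_m)$. This proves (3).

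Both algorithms satisfy $r_m\perp g_m$ and $r_m^Tr_{m-1}=\|r_m\|^2$. Therefore

$$-x_m^Tr_m=e_m^Tr_m=\varepsilon\frac{\|r_m\|^2}{\|r_{m-1}\|}+(e_m-\varepsilon v_m)^Tr_m,$$

which proves (4). □

We need three further tools. The first is a standard cap-counting estimate, of the kind used for random polytopes [10]. Put

$$\nu(\delta)=\delta^{(d-1)/2}\min\{1,\delta/\varepsilon\}^{(n+1)/2}.$$

**Lemma 4.1.** *For $0<\delta\le1$, the data fail to be $\delta$-dense with probability at most $L(18/\delta)^n\exp(-c_0(N-1)\nu(\delta))$, where $c_0=c_0(n,d)>0$.*

**Proof.** Fix $v$ and $l$. The volumes of caps of the sphere and the ball show that a point $x'+e'$ of cluster $l$ satisfies both $v^Tx'\ge\|P_lv\|-\delta/4$ and $v^Te'\ge\varepsilon-\delta/4$ with probability at least $c_0\nu(\delta)$. Take a union bound over $l$ and over a $\delta/6$-net of the unit sphere with at most $(18/\delta)^n$ points. The function $v\mapsto\max_g|v^Tg|-\|P_lv\|$ is 3-Lipschitz, so (1) extends to every $v$. □

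Call a run *ideal* if each $\ell_m$ maximizes $\|P_lv_m\|$ and $g_m=u_m+\varepsilon v_m$. This is (3) with $\delta=0$. An ideal MP step is

$$r_m=(1-\varepsilon\sigma_m)r_{m-1}-\sigma_m\|r_{m-1}\|u_m,\qquad\sigma_m=\frac{c+\varepsilon}{1+2\varepsilon c+\varepsilon^2}.$$

Here $1-\varepsilon\sigma_m>0$ and $\sigma_m/(1-\varepsilon\sigma_m)=c+\varepsilon(1-c^2)/(1+\varepsilon c)$. Define

$$z_m=\frac{r_m}{\prod_{j\le m}(1-\varepsilon\sigma_j)},\qquad a_m=\|P_{\ell_m}z_{m-1}\|,\qquad b_m=\|Q_{\ell_m}z_{m-1}\|.$$

We obtain our second tool, the recursion

$$z_m=Q_{\ell_m}z_{m-1}-\alpha_mu_m,\qquad\alpha_m=\frac{\varepsilon b_m^2}{\|z_{m-1}\|+\varepsilon a_m}\le\varepsilon b_m.\tag{9}$$

This is a projection with an overshoot, reminiscent of the relaxation method of [11]. It preserves $P_Wz_m=P_We$. If $\ell_1=1$, then

$$z_1=Q_1e-\alpha_1u_1,\qquad\alpha_1\le\varepsilon^3/(1-\varepsilon)\le\tfrac43\varepsilon^3.\tag{10}$$

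The third tool passes from ideal runs to actual ones.

**Lemma 4.2.** *Fix $y$, $\varepsilon$ and $m$, and take runs of $m$ iterations on $\delta$-dense data along a sequence $\delta\to0$. Suppose either that $\|r_{m-1}\|\ge\tau>0$ in all of them, or that the algorithm is MP and $w>0$. Along a subsequence, their labels are those of one ideal run.*

**Proof.** Choose a subsequence on which the labels are constant and all $x_j,e_j$ converge. If $r_{j-1}$ converges to a nonzero ideal residual, (3) shows that the limiting selection $g_j$ is ideal. In the limit, $g_j^Tr_{j-1}\ge\varepsilon\|r_{j-1}\|>0$, so for OMP $g_j$ is independent of the earlier selections. Hence, for either algorithm, $r_j$ converges to the next ideal residual. For $j<m$ that residual is nonzero, either by the bound $\tau$ or because (9) preserves $P_Wz_j$. Induction completes the proof. □

### 4.2 Proof of Theorem 3.2

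Write $Y\preceq Z$ if $\Pr(Y\le\varepsilon^{-\gamma}Z)\to1$ for every $\gamma>0$, and $Y\simeq Z$ if both $Y\preceq Z$ and $Z\preceq Y$. Set

$$h=\varepsilon^s\ln(1/\varepsilon),\qquad\delta=h^2,\qquad\rho_j=\|P_1r_j\|.$$

By (5), $N\nu(\delta)$ is at least $\ln^2(1/\varepsilon)$ and at most a power of $\ln(1/\varepsilon)$. Lemma 4.1 therefore gives $\delta$-density. This and all assertions below hold with probability tending to one.

*Step 1: anti-concentration.* Suppose a set $\mathcal B$ of signal–noise pairs is determined by $y$ and the first $j-1$ selections, and always has probability at most $\pi_0$ under the law of cluster 1. Then

$$\Pr\big(\text{iteration }j\text{ selects a new point of }\mathcal Y_1\text{ with }(x_j,e_j)\in\mathcal B\big)\le2N\pi_0.\tag{11}$$

Indeed, if a point is first selected in iteration $j$, deleting it does not change the earlier iterations. The set $\mathcal B$ computed without that point is independent of it. Summing over points and signs gives (11).

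Let $f\in\mathcal S_1$ be a unit vector orthogonal to $P_1v_j$ and determined by the earlier iterations. With $u_j$ the direction of $P_1v_j$, take

$$\mathcal B=\{(x',e'):\ \|x'-u_j\|\le2h,\ \ v_j^Te'\ge\varepsilon-\delta,\ \ |f^T(x'+e')|\le\varepsilon^\gamma h\}.$$

For each $e'$, the last condition retains a fraction $O(\varepsilon^\gamma)$ of the spherical cap. Thus $\pi_0=O(\varepsilon^\gamma\nu(\delta))$ and $N\pi_0\to0$. By (3), whenever $g_j$ is a new correct neighbor and $\|P_1v_j\|\ge1/2$,

$$|f^Tg_j|\succeq\varepsilon^s.\tag{12}$$

*Step 2: the first iteration.* We have $\|P_1y\|\ge1-\varepsilon$ and $\|P_ly\|\le\cos\theta+\varepsilon$ for $l\ge2$, so $\ell_1=1$. By (3), $g_1$ is within $O(h)$ of the ideal selection, so $r_1$ is within $O(h)$ of the ideal residual. Also $r_1=y-tg_1$ with $t=1+O(\varepsilon+\delta)$, so $f^Tr_1=-tf^Tg_1$ for $f$ as in Step 1. From (10) and (12),

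$$\varepsilon^s\preceq\rho_1=O(h+\varepsilon^3),\qquad Q_1r_1=Q_1(e-e_1)+O(\varepsilon^2+\varepsilon\delta).\tag{13}$$

We claim that

$$\|P_2Q_1r_1\|\succeq\varepsilon.\tag{14}$$

Fix a unit vector $f_0\in Q_1\mathcal S_2$, which exists because $\theta>0$. It suffices to show $|f_0^T(e-e_1)|\succeq\varepsilon$.

- If $s\le1/2$, apply (11) to $\{\|x'-u_1\|\le2h,\ |f_0^T(e-e')|\le\varepsilon^{1+\gamma}\}$. This set has probability $O(h^{d-1}\varepsilon^\gamma)=o(1/N)$.
- If $s>1/2$, then (3) gives $\|Q_1e_1\|=O(\varepsilon^2+\eta)=o(\varepsilon)$, while $f_0^Te/\varepsilon$ has a fixed continuous law.

*Step 3: iterations $2,\dots,J$.* These occur only if $s<1$, and then $\varepsilon\le h$. Let $2\le j\le J$. Assume inductively that the earlier neighbors are distinct and correct, that $\rho_{j-1}\simeq\varepsilon^{(j-1)s}$, and that $\|Q_1r_{j-1}\|=O(\varepsilon)$.

Since $(j-1)s<1$, we have $\phi_{j-1}\to0$. Hence (3) gives $\ell_j=1$ and $g_j=u_j+O(h)$. For both algorithms,

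$$r_j=r_{j-1}-\sum_{i\le j}\beta_ig_i,\qquad\beta_j=(1+O(h))\rho_{j-1},\qquad\beta_i=O(h\rho_{j-1})\ \ (i<j).\tag{15}$$

For MP this is immediate, with $\beta_i=0$ for $i<j$. For OMP, $r_{j-1}\perp g_i$ gives

$$\rho_{j-1}|u_j^Tg_i|=|r_{j-1}^TQ_1e_i|=O(\varepsilon^2),$$

so $g_j^Tg_i=O(h)$. Inductively, the Gram matrix of $g_1,\dots,g_j$ is $I+O(h)$, and the normal equations yield (15). It follows that

$$\rho_j=O(h\rho_{j-1}),\qquad\|Q_1(r_j-r_{j-1})\|=O(\varepsilon\rho_{j-1})\preceq\varepsilon^{1+s}.\tag{16}$$

The point $g_j$ is new. For OMP this is automatic. For MP, $g_{j-1}$ cannot be repeated because it is orthogonal to $r_{j-1}$. For $i\le j-2$, use $d\ge3$ to choose a unit vector $f\in\mathcal S_1$ orthogonal to $u_{j-1}$ and $x_i$. Equations (12), (15) and (16) at iteration $j-1$ give

$$|f^Tu_j|=|f^Tr_{j-1}|/\rho_{j-1}\succeq1.$$

Repeating $g_i$ would instead force $|f^Tu_j|\le2h$ by (3).

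If $j<J$, choose a unit vector $f\in\mathcal S_1$ orthogonal to $u_j$. For OMP, choose it orthogonal also to $g_1,\dots,g_{j-1}$, which is possible since $j<d$. Then $f^Tr_j=-\beta_jf^Tg_j$, and (12) and (16) give $\rho_j\simeq\varepsilon^{js}$. This completes the induction.

*Step 4: the error.* If $J=\lceil1/s\rceil$, then (13) or (16) gives $\rho_J\preceq\varepsilon^{1+\gamma_0}$ for some $\gamma_0>0$. Otherwise the algorithm is OMP and $J=d$. In that case $P_1g_1,\dots,P_1g_d$ form a basis of $\mathcal S_1$ with Gram matrix $I+O(h)$, and

$$(P_1g_i)^Tr_d=-(Q_1e_i)^Tr_d=O(\varepsilon^2).$$

Thus $\rho_J=O(\varepsilon^2)$.

In both cases, (14) and (16) give $\|P_2r_J\|\succeq\varepsilon$, which exceeds $\rho_J+\delta\|r_J\|$. By (3), $\ell_{J+1}\ne1$. They also give $\|Q_1r_j\|\simeq\varepsilon$ for $1\le j\le J$, which proves the statements about the AoD. □

### 4.3 Proof of Theorem 3.3

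First consider an ideal run. Clearly $\ell_1=1$, and (6) and (10) give $\ell_2\ne1$. Suppose $m\ge2$, that $\ell_2,\dots,\ell_m\ne1$, and that $r_m\ne0$. We show that $\ell_{m+1}\ne1$.

*MP.* The greedy choice minimizes the distance to a subspace, so

$$b_{j+1}\le\|Q_{\ell_j}z_j\|=b_j.$$

Hence $w\le b_j\le\varepsilon$, and (9) gives $\|z_j\|\le\varepsilon\sqrt{1+\varepsilon^2}$ for $j\ge1$. Consequently

$$\|P_{\ell_m}z_m\|=\alpha_m\ge\frac{w^2}{(1+\varepsilon)\sqrt{1+\varepsilon^2}}\ge\tfrac34w^2>\tfrac32\varepsilon^3>\alpha_1.$$

By orthogonality, iterations $2,\dots,m$ leave $P_1z_j$ unchanged. Thus $\|P_1z_m\|=\alpha_1$, and $\ell_{m+1}\ne1$.

*OMP.* The vectors $P_1y$ and $P_1g_1$ are multiples of $u_1$. For $2\le j\le m$ we have $P_1g_j=\varepsilon P_1v_j$, and each $r_j$ is a combination of $y,g_1,\dots,g_j$. By induction, $P_1r_m$ is a multiple of $u_1$. Since $r_m\perp g_1=u_1+\varepsilon y/\|y\|$ and $y^Tr_m=\|r_m\|^2$,

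$$\|P_1r_m\|=\varepsilon\frac{\|r_m\|^2}{\|y\|}<\varepsilon\frac{\|r_m\|^2}{\|r_{m-1}\|}\le\|P_{\ell_m}r_m\|.$$

The last inequality is (4) with $\delta=0$. Again $\ell_{m+1}\ne1$.

*Actual runs.* If $\delta\le\varepsilon/2$, then $v_m^Tg_m\ge\varepsilon/2$ and $\|g_m\|\le2$. Each iteration therefore multiplies the squared residual norm by at most $1-\varepsilon^2/16$, and the length of a run is bounded in terms of $\varepsilon$ and $\tau$. If the assertion about the labels failed along a sequence $\delta\to0$, it would fail at one fixed iteration along a subsequence. Lemma 4.2 would then contradict the result for ideal runs.

*Weights.* We may assume $\tau\le w\le\varepsilon$, since (7) is otherwise trivial. For small $\delta$, (3) gives $\|P_Wg_1\|\le\varepsilon^2/(1-\varepsilon)+\eta\le2\varepsilon^2$. Projecting the final representation of $y$ onto $\mathcal S_1$ and onto $W$ gives

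$$(1-\varepsilon)T\le1+2\varepsilon+\varepsilon F,\qquad w-\tau\le2\varepsilon^2T+\varepsilon F.$$

If $F\ge T$, (7) is clear. Otherwise the first inequality gives $1/T\ge(1-2\varepsilon)/(1+2\varepsilon)\ge1-4\varepsilon$, and the second then gives (7).

*Probabilities.* Projections of $e/\varepsilon$ have bounded densities. The two conditions in (6) therefore fail with probabilities $O(\varepsilon^{2d})$ and $O(\varepsilon^{(\dim W)/2})$. Conditioning on $y$ and applying Lemma 4.1 finishes the proof. □

### 4.4 Proof of Theorem 3.4

We keep the notation of Section 4.2. In both parts, Theorem 3.2 gives $\ell_2\ne1$. Step 2 of its proof and (10) give $r_1=Q_1e+O(\varepsilon^2+h)$, so all later residuals are $O(\varepsilon)$.

(a) An actual MP step can be written, with $0\le\sigma\le2$, as

$$r_m=(1-\varepsilon\sigma)r_{m-1}-\sigma\|r_{m-1}\|\big(x_m+(e_m-\varepsilon v_m)\big).$$

If $\ell_m\ne1$, then $x_m$ is orthogonal to both $\mathcal S_1$ and $W$. For $P=P_1$ or $P=P_W$, (3) gives

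$$\|Pr_m\|=(1+O(\varepsilon))\|Pr_{m-1}\|+O(\varepsilon\eta).$$

Thus, after any fixed number of consecutive false selections, $\|P_1r_m\|\preceq\varepsilon^{\min\{s,3\}}$ and $\|r_m\|\ge\|P_Wr_m\|\succeq\varepsilon$. By (4), $\|P_{\ell_m}r_m\|\succeq\varepsilon^2$. Since $s>2$, this exceeds $\|P_1r_m\|+\delta\|r_m\|$, so the next selection is also false.

(b) Here $\ell_2=2$, and $\|P_2v_2\|$ is bounded away from zero in probability. By (3), $\|g_2-u_2\|\preceq\varepsilon$, and hence $\|P_2r_2\|\preceq\varepsilon^2$. The second iteration changes $P_1r_1$ by only $O(\varepsilon^2)$, so (13) gives $\|P_1r_2\|\succeq\varepsilon^s$. Since $s<2$, (3) forces $\ell_3=1$. □

### 4.5 Proof of Theorem 3.5

By Lemmas 4.1 and 4.2, it suffices to treat ideal runs. Fix $x$ and $\xi=e/\varepsilon$, with $P_V\xi\ne0$ and $P_W\xi\ne0$. Constants may now depend on $\xi$, but not on the iteration. Let $\varepsilon\to0$ along a sequence on which the fractional part of $X$ tends to some $\omega\in(0,1)$. Then

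$$A\mu^{K-2}/\varepsilon\ \to\ B:=2\mu^{-\omega}\in(2,2/\mu).$$

We show that the asserted labels eventually occur along this sequence. It suffices to prove this along a further subsequence of any given subsequence.

*Step 1: forced alternation.* Recursion (9) is homogeneous, so we divide all $z_m$ by $w$. Each $z_m$ is then a fixed unit vector of $W$ plus a vector $\zeta_m\in\mathcal S_1+\mathcal S_2$. By (10),

$$\zeta_1=\zeta^\circ+O(\varepsilon^2),\qquad\zeta^\circ=(Q_1-P_W)\xi/\|P_W\xi\|.$$

Run (9) up to iteration $K$ with the labels forced to alternate. The forced label in iteration $m\ge2$ is the unique greedy choice exactly when

$$a_m>\alpha_{m-1}.\tag{17}$$

Since $\|z_m\|\le\sqrt{1+\varepsilon^2}\,\|z_{m-1}\|$ and $K=O(\ln(1/\varepsilon))$, we have $\alpha_m=O(\varepsilon)$ uniformly for $m\le K$. On $\mathcal S_1+\mathcal S_2$, an alternating product of $j$ factors $Q_1,Q_2$ has norm at most $\mu^{j-1}$, as one checks in each principal plane. Summing the overshoots in (9) therefore gives, uniformly in $m\le K$,

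$$\zeta_m=Q_{\ell_m}\cdots Q_{\ell_2}\zeta^\circ+O(\varepsilon).\tag{18}$$

The planes of angle $\theta$ may be chosen so that one of them, $\mathcal H$, contains $P_V\zeta^\circ$. Because $\zeta^\circ\perp\mathcal S_1$, the rest of $\zeta^\circ$ lies in planes of larger angle. It contributes $o(\mu^m)$ to (18) as $m\to\infty$. Computing in $\mathcal H$, we obtain

$$a_m\ge A\mu^{m-2}-O(\varepsilon),\qquad a_m=A\mu^{m-2}+o(\mu^m)+O(\varepsilon).\tag{19}$$

Hence (17) holds for $2\le m\le K-j_0$, where $j_0$ is a constant.

*Step 2: the last alternations.* By (18), we can pass to a subsequence on which $K$ has fixed parity and, for every $j\le0$,

$$\zeta_{K+j}/\varepsilon\to\bar\zeta_j,\qquad u_{K+j}\to\bar u_j,\qquad a_{K+j}/\varepsilon\to\bar a_j.$$

By (9), $\alpha_{K+j}/\varepsilon\to1$. Write $P^{(j)}$ for the projection prescribed by alternation in iteration $K+j$. Then

$$P^{(j)}\bar\zeta_{j-1}=\bar a_j\bar u_j,\qquad\bar\zeta_j=\bar\zeta_{j-1}-(\bar a_j+1)\bar u_j.\tag{20}$$

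By (18) and (19), $\bar a_j=B\mu^j+O(1)$, and the components $\bar\zeta_j^\perp$ orthogonal to $\mathcal H$ are bounded uniformly in $j\le0$.

For sufficiently negative $j$, these components satisfy

$$\bar\zeta_j^\perp=\big(I-P^{(j)}-P^{(j)}/\bar a_j\big)\bar\zeta_{j-1}^\perp.$$

As $j\to-\infty$, the product of two consecutive such operators has norm at most $\mu+o(1)<1$ on $\mathcal S_1+\mathcal S_2$. Boundedness forces $\bar\zeta_j^\perp=0$, and hence $\bar u_j\in\mathcal H$, for all sufficiently negative $j$.

Next, (20) gives

$$P^{(j+1)}\bar\zeta_j=-\bar u_{j-1}-(\bar a_j+1)P^{(j+1)}\bar u_j.\tag{21}$$

In $\mathcal H$, consecutive vectors $\bar u_j$ have inner product $\pm\mu$. Taking the inner product of (21) with $\bar u_j$ shows that $\bar u_{j+1}^T\bar u_j=-\mu$ when $\bar a_j$ is large.

Whenever $\bar u_j^T\bar u_{j-1}=-\mu$, the right side of (21) equals $(\mu(\bar a_j+1)-1)\bar u_{j-1}$. As long as this coefficient is positive, the orbit remains in $\mathcal H$ and

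$$\bar u_{j+1}=\bar u_{j-1},\qquad\bar a_{j+1}+1=\mu(\bar a_j+1).$$

Together with $\bar a_j=B\mu^j+O(1)$, this gives $\bar a_j+1=B\mu^j$ for sufficiently negative $j$. Since $B>2$, the identity propagates up to $j=0$, and $\bar a_j>1$ throughout. Thus (17) also holds in the remaining $j_0$ iterations.

*Step 3: locking.* Let $P'$ be the projection onto the subspace not selected in iteration $K$. By (21),

$$P'\bar\zeta_0=(\mu B-1)\bar u_{-1},\qquad P'(\bar\zeta_0+2\bar u_0)=(\mu B-1-2\mu)\bar u_{-1}.$$

Both vectors have norm strictly less than one, because $2\mu<\mu B<2$.

As long as the label remains $\ell_K$, (9) gives $b_m=b_K=1+O(\varepsilon^2)$ and

$$z_m=Q_{\ell_K}z_K-(-1)^{m-K}\alpha_mu_K,\qquad\alpha_m=\varepsilon(1+O(\varepsilon^2)),$$

uniformly in $m\ge K$. So $\zeta_m/\varepsilon$ is uniformly close to $\bar\zeta_0$ or to $\bar\zeta_0+2\bar u_0$. Hence $\|P'z_m\|<\alpha_m=\|P_{\ell_K}z_m\|$, and the label never changes again.

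*Step 4: probabilities.* Since $\ln A$ has a density, the probability that $X$ lies within $\gamma$ of an integer tends to zero with $\gamma$, uniformly in $\varepsilon$. Outside this event, Steps 1–3 and dominated convergence prove the assertion about the labels. Equation (8) follows because $\ell_K=1$ exactly when $K$ is odd.

Replacing $\varepsilon$ by $\mu\varepsilon$ increases $X$ by one, so $\Psi(\mu\varepsilon)=1-\Psi(\varepsilon)$. Put $\lambda=\ln(1/\mu)$. As a function of $\lambda^{-1}\ln(1/(2\varepsilon))$, $\Psi$ is a square wave of period two averaged over the shift $\lambda^{-1}\ln A$. Its first Fourier coefficient is therefore a nonzero multiple of $\mathbb E A^{\mathrm i\pi/\lambda}$.

By rotation invariance, $A/\sin\theta$ is distributed as a ratio of independent chi variables with $q=\dim V$ and $k=\dim W$ degrees of freedom. Hence

$$\mathbb E A^{\mathrm i\pi/\lambda}=(\sin\theta)^{\mathrm i\pi/\lambda}\,\frac{\Gamma\big(\frac{q+\mathrm i\pi/\lambda}{2}\big)\,\Gamma\big(\frac{k-\mathrm i\pi/\lambda}{2}\big)}{\Gamma(q/2)\,\Gamma(k/2)}\ne0.$$

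So $\Psi$ is periodic in $\ln\varepsilon$ and nonconstant, and it has no limit. □

## 5 CONCLUSION

Under bounded noise, a larger sample improves the in-radius but also supplies the greedy rule with extremal perturbations. We have determined the resulting time of the first error for MP and OMP. In the dense limit, neither algorithm typically returns to a correct cluster that is orthogonal to the others. For two non-orthogonal subspaces, a parity decides which cluster MP finally follows. The long-run behavior for non-orthogonal subspaces remains open for OMP, and for MP with three or more clusters.

## APPENDIX

We justify discussion item 5. Let the subspaces be mutually orthogonal, and scale all noisy points to unit norm. Cluster $l$ then has a continuous density on the sphere, supported on $\mathcal C_l=\{v:\|Q_lv\|\le\varepsilon\}$ and positive in its interior. These sets are disjoint.

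As $N\to\infty$, the first neighbor converges to $y$. On shrinking neighborhoods of $y$ the density is constant up to a factor $1+o(1)$. The direction from $y$ to its nearest neighbor, and hence $v_2$, is therefore asymptotically uniform on the unit sphere of $y^\perp$.

The best correlation of a unit vector $v$ with cluster $l$ converges uniformly to $\max_{g\in\mathcal C_l}v^Tg$. This is a common function of $\|P_lv\|$, strictly increasing until $v\in\mathcal C_l$. In the limit, $\ell_2$ therefore maximizes $\|P_lv_2\|$.

Now let $\varepsilon\to0$, so that $y^\perp$ tends to $x^\perp$. The numbers $\|P_lv_2\|^2$ become proportional to independent chi-squared variables $\chi^2_{(l)}$, with $d-1$ degrees of freedom for $l=1$ and $d$ for $l\ge2$. Thus

$$\lim_{\varepsilon\to0}\lim_{N\to\infty}p_2=\Pr\Big(\chi^2_{(1)}>\max_{l\ge2}\chi^2_{(l)}\Big)<\frac1L.\qquad□$$

## REFERENCES

[1] E. Elhamifar and R. Vidal, "Sparse subspace clustering: Algorithm, theory, and applications," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 35, 2013.

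[2] E. L. Dyer, A. C. Sankaranarayanan, and R. G. Baraniuk, "Greedy feature selection for subspace clustering," *J. Mach. Learn. Res.*, vol. 14, 2013.

[3] C. You, D. P. Robinson, and R. Vidal, "Scalable sparse subspace clustering by orthogonal matching pursuit," *Proc. CVPR*, 2016.

[4] M. Tschannen and H. Bölcskei, "Noisy subspace clustering via matching pursuits," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[5] M. Soltanolkotabi and E. J. Candès, "A geometric analysis of subspace clustering with outliers," *Ann. Statist.*, vol. 40, 2012.

[6] D. P. Robinson, R. Vidal, and C. You, "Basis pursuit and orthogonal matching pursuit for subspace-preserving recovery: Theoretical analysis," arXiv:1912.13091.

[7] J.-Y. Wu et al., "Greedier is better: Selecting multiple neighbors per iteration for sparse subspace clustering," arXiv:2204.02572.

[8] J.-Y. Wu, W.-H. Li, L.-C. Huang, Y.-P. Lin, C.-H. Liu, and R.-H. Gau, "Provable noisy sparse subspace clustering using greedy neighbor selection: A coherence-based perspective," arXiv:2002.00401.

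[9] Å. Björck and G. H. Golub, "Numerical methods for computing angles between linear subspaces," *Math. Comp.*, vol. 27, 1973.

[10] I. Bárány and D. G. Larman, "Convex bodies, economic cap coverings, random polytopes," *Mathematika*, vol. 35, 1988.

[11] T. S. Motzkin and I. J. Schoenberg, "The relaxation method for linear inequalities," *Canad. J. Math.*, vol. 6, 1954.
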